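# The Price of an Unknown Gap in Covert Best Arm Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how long covert best arm identification takes when the confidence level is fixed and the gap $\Delta$ between the two best arms is small and unknown. Squaring the usual sample complexity, as the square root law suggests, gives a time of order $\Delta^{-4}(\log\log\frac1\Delta)^2$. We show that this is unattainable. For nondecreasing $\phi$, an expected time $O(\Delta^{-4}\phi(1/\Delta))$ is compatible with covertness if and only if $\int^\infty \frac{dx}{x\phi(x)}<\infty$. This follows from a Kraft-type characterization of the achievable stopping times that is tight in the number of arms, the confidence level and the covertness level. For two arms, we also determine the exact asymptotic price of adapting to the gap, in terms of a Brownian optimal stopping problem.**

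## I. Introduction

In best arm identification, a player pulls the arms of a bandit until she can name the best one with error probability at most $\delta$. With two arms and a known gap $\Delta$, the number of pulls needed is of order $\Delta^{-2}\log\frac1\delta$. Not knowing the gap is cheap. At fixed $\delta$, it costs a factor $\log\log\frac1\Delta$, which is necessary along a sequence of gaps by a theorem of Farrell [1] and is sufficient [2], [3]. Chen and Li [4] refined Farrell's bound and proposed the gap-entropy conjecture for many arms, which is the subject of the recent works [5], [6].

Chang and Bloch [7], [8] introduced a covert version of the problem, in which the player (Alice) must hide from an adversary (Willie) that she is pulling arms at all. As in covert communication [9]–[11], $n$ pulls then require a time of order $n^2$. They derive an achievable limit for $\log\frac1\delta$ divided by the square root of the stopping time, with a converse for restricted classes of policies. These results fix the bandit and let $\delta\to0$, and covertness is itself guaranteed only in that limit. A related model, with visible actions and a separate divergence budget for each step, is studied in [12].

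We ask what happens when Alice must be covert at the value of $\delta$ she actually uses, whatever the gap. She then has one divergence budget and does not know how long it must last. To our knowledge, this question has not been considered. We find that, for a given bandit of Willie, the time required at gap $2^{-j}$ with $K$ arms and budget $\eta$ is of order
$$\frac{K^2\,16^j}{\eta}\Big(\log^2\frac1\delta+\frac1{w_j}\Big),\qquad \sum_j w_j\le1,$$
where Alice chooses the weights $w_j$. The price of an unknown gap is therefore about $\log\frac1\Delta$, exponentially larger than Farrell's. It is added to the price of confidence, not multiplied by it.

Several of our tools are borrowed. Guessing the gap dyadically and comparing with a tied bandit are standard [1], [2], [4]. We use median elimination [13], pulse-position signaling [14], and secret starting times [15]. The square-summability condition behind the converse is that of [10], [11] and goes back to Kakutani [16]. Lemma 12 uses a lattice argument in the style of Topkis [17].

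## II. Notation

A bandit $\nu$ has a null arm $0$ and $K\ge2$ effective arms, with $\nu_a=\mathcal N(\mu_a,1)$. Its gap $\Delta=\Delta(\nu)$ is the difference between the two largest of $\mu_1,\dots,\mu_K$. We call $\nu$ *tied* if $\Delta=0$; otherwise $i^*(\nu)$ is its best effective arm. We write $N_a(t)$ for the number of pulls of arm $a$ up to time $t$, and $N(t)\triangleq\sum_{a\ge1}N_a(t)$.

Relative entropy, chi-square divergence and total variation distance (with values in $[0,1]$) are denoted by $D$, $\chi_2$ and $\mathbb V$. Logarithms are natural, and $L\triangleq\log\frac1\delta$. The letter $C$ denotes universal constants that may change from line to line.

## III. Problem Formulation

We use the model of [7], [8]. Willie's bandit $q_a=\mathcal N(m_a,1)$ is known to Alice. We take $m_0=0$ and $m_a\ne0$ for $a\ge1$, which is the assumption in [7] that no mixture of effective arms equals $q_0$. Alice knows $\nu_0$ but not $\mu_1,\dots,\mu_K$.

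At time $t$, Alice chooses $A_t\in[0;K]$ using her past rewards and private randomness. She observes $X_t\sim\nu_{A_t}$ and Willie observes $Z_t\sim q_{A_t}$, independently given $A_t$. At a stopping time $\tau\ge1$ she announces an arm $\psi$, and afterwards she pulls only the null arm. Throughout, $\delta\le1/8$.

**Definition 1.** *A policy is $\delta$-correct if, for every $\nu$ with $\Delta>0$, it stops almost surely and $\mathbb P_\nu(\psi\ne i^*(\nu))\le\delta$. It is $\eta$-covert if, for every such $\nu$,*
$$D_\nu\triangleq\sup_n D(P_{Z^n}\|q_0^{\otimes n})\le\eta. \tag{1}$$
*The set of policies with both properties is $\Lambda(\delta,\eta)$.*

Let $\zeta_a\triangleq q_a/q_0-1$ and $G_{ab}\triangleq\mathbb E_{q_0}[\zeta_a\zeta_b]=e^{m_am_b}-1$ for $a,b\ge1$. Our first two results depend on $q$ only through
$$\chi_+\triangleq\max\{1,\max_aG_{aa}\},\qquad \chi_-\triangleq4\min_{a\ge1}\big(q_a(|Z|>1)-q_0(|Z|>1)\big)^2>0 .$$
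These are determined by the largest and smallest $|m_a|$, and do not otherwise depend on $K$.

**Theorem 2.** *Let $\eta\le\chi_+$, and let $w_0,w_1,\ldots\ge0$ satisfy $\sum_jw_j\le1$. There is a policy in $\Lambda(\delta,\eta)$ such that, for all $j\ge0$ and all $\nu$ with $\Delta\ge2^{-j}$,*
$$\mathbb E_\nu[\tau]\le C\chi_+\frac{K^216^j}{\eta}\Big(L^2+\frac1{w_j}\Big).$$

Let $\nu^{j,a}$ be the bandit in which arm $a$ has mean $1+2^{-j}$ and the other effective arms have mean $1$.

**Theorem 3.** *For every policy in $\Lambda(\delta,\eta)$, there are $w_j\ge0$ with $\sum_jw_j\le1$ such that, for all $j\ge0$,*
$$\max_a\mathbb E_{\nu^{j,a}}[\tau]\ge\frac{\chi_-}{4096}\,\frac{K^216^j}{\eta}\Big(L^2+\frac1{w_j}\Big).$$

To measure the cost of adapting to a range of gaps, let $\epsilon\le1/2$, $\Gamma\triangleq\log\frac1\epsilon$, and
$$R(\epsilon,\delta)\triangleq\inf_{\Lambda(\delta,\eta)}\ \sup_{\nu:\ \epsilon\le\Delta\le1}\Delta^4\,\mathbb E_\nu[\tau].$$

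**Corollary 4.** *(i) Fix $q,\delta,\eta$ and a nondecreasing $\phi:[1,\infty)\to(0,\infty)$. Some policy in $\Lambda(\delta,\eta)$ has $\mathbb E_\nu[\tau]=O(\Delta^{-4}\phi(1/\Delta))$ uniformly over $0<\Delta\le1$ if and only if $\int_1^\infty\frac{dx}{x\phi(x)}<\infty$.*

*(ii) For $\eta\le\chi_+$, $R(\epsilon,\delta)$ equals $K^2(L^2+\Gamma)/\eta$ up to factors depending only on $\chi_-$ and $\chi_+$.*

*Proof.* The integral converges exactly when $\sum_j1/\phi(2^j)$ does. For the upper bounds, apply Theorem 2 with budget $\min(\eta,\chi_+)$. In (i), take $w_j$ proportional to $1/\phi(2^{j-1})$ for $j\ge1$. In (ii), take $w$ uniform on $0\le j\le\lceil\log_2\frac1\epsilon\rceil$. Theorem 3 gives both lower bounds. ∎

For example, $\Delta^{-4}\log\frac1\Delta\,(\log\log\frac1\Delta)^p$ is achievable as $\Delta\to0$ exactly when $p>1$. The next result shows that this threshold is not an artifact of relative entropy, since Willie actually detects a faster policy.

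**Theorem 5.** *Let $\nu$ be tied, and let $\nu^j$ be obtained by raising one of its best arms by $2^{-j}$. If a $\delta$-correct policy has $\sum_j16^j/\mathbb E_{\nu^j}[\tau]=\infty$, then*
$$\liminf_{j\to\infty}\ \sup_n\mathbb V\big(P^{\nu^j}_{Z^n},q_0^{\otimes n}\big)\ge1-2\delta .$$

Finally, we give the exact constant for two arms. Under $\mathsf P_\theta$, let $B$ be a Brownian motion with drift $\theta$ and unit variance. For a stopping time $\sigma\in[0,\infty]$ of its natural filtration, define
$$F(\sigma)\triangleq\int_{\mathbb R}|\theta|^3\,\mathsf P_\theta(\sigma<\infty)\,d\theta,\qquad \kappa\triangleq\inf\{F(\sigma):\mathsf E_0[\sigma]=1\}.$$
Also let
$$c_q\triangleq\inf_{0<p<1}\frac{\chi_2(pq_1+(1-p)q_2\|q_0)}{p^2(1-p)^2}.$$

**Theorem 6.** *Let $K=2$, and fix $q$ and $\eta>0$. If $\epsilon,\delta\to0$ with $\log^2\frac1\delta=o(\log\frac1\epsilon)$, then*
$$R(\epsilon,\delta)=(1+o(1))\,\frac{\kappa\,c_q}{\eta}\log\frac1\epsilon .$$
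*The universal constant $\kappa$ satisfies $4\le\kappa<12$.*

For two arms, the exponent of [7] corresponds to $\Delta^4\mathbb E_\nu[\tau]\approx2c_qL^2/\eta$. The same functional of Willie's bandit thus governs the opposite regime, with $2\log^2\frac1\delta$ replaced by $\kappa\log\frac1\epsilon$. We do not have a closed form for $\kappa$.

These results can be understood as follows. Until she has made about $K4^j$ pulls, Alice cannot tell a gap of $2^{-j}$ from a tie. On a nearly tied bandit, she therefore pays for every scale at which she intends to be fast, and the payments must sum to $\eta$. Once the rewards suggest that she has reached the right scale, she can accelerate, because false suggestions are rare. This is why the two prices add. The constant $\kappa$ describes the best rule for dismissing a scale, which should stop early under a tie and rarely stop otherwise.

## IV. Proof of Theorem 2

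We bound divergences as follows. Cut time into consecutive blocks, and choose for each block a $\sigma$-field $\mathcal H$ that contains Willie's earlier observations. The *cost* of the block is the expected divergence between the law of its observations given $\mathcal H$ and their idle law. By the chain rule and convexity, $D_\nu$ is at most the sum of the costs.

Suppose Alice pulls arm $a$ once, at a uniformly random position in a frame of $\ell$ steps. Willie's likelihood ratio is then $1+\ell^{-1}\sum_t\zeta_a(Z_t)$, whose variance is $G_{aa}/\ell$. Given the past and the arm, the frame has divergence at most $\chi_+/\ell$. We call this bound its *charge*. Idle frames have charge zero.

**Lemma 7.** *For $g\le1$ and $p\le1/e$, there is a procedure $\mathrm{Test}(g,p)$ that uses at most $CKg^{-2}\log\frac1p$ pulls and either returns an arm or rejects. With probability at least $1-p$, both of the following hold.*

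1. *If an arm is returned, then $\Delta\ge g/4$ and the arm is the best one.*
2. *If $\Delta\ge g$, then an arm is returned.*

*If $K=2$ and $\Delta\ge g$, it rejects with probability at most $p^{\Delta^2/g^2}$.*

*Proof.* Given a set $S$ of arms, median elimination returns an arm whose mean is within $x$ of the largest in $S$, with probability at least $1-p$, using at most $C|S|x^{-2}\log\frac1p$ pulls ([13]; see [4, Sec. 2] for sub-Gaussian rewards). Run it with parameters $(g/8,p/4)$ on all effective arms to get $a$, and again without $a$ to get $b$. If $K=2$, simply let $a,b$ be the two arms.

Pull $a$ and $b$ each $n=\lceil256g^{-2}\log\frac4p\rceil$ times. Return the empirically better one if the empirical means differ by at least $g/2$, and reject otherwise. The empirical difference is within $g/8$ of $\mu_a-\mu_b$ with probability at least $1-p/2$. Together with the two elimination guarantees, this gives both properties. For $K=2$ and $\Delta\ge g$, rejection has probability at most $e^{-n\Delta^2/16}$. ∎

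The following routine repeats the test with increasing confidence for as long as it keeps succeeding.

> **Algorithm 1:** $\mathrm{Cascade}(g,\delta',\eta_0,\eta_1)$
>
> **Initialization:** Let $p_i:=\exp(-5\cdot2^i)$, and let $i_1$ be the least $i\ge0$ with $p_i\le\delta'$. Let $n_i$ be the bound of Lemma 7 for $\mathrm{Test}(g,p_i)$, rounded up. Set $e_i:=\frac12\min(8^i\eta_0,\,2^{i-i_1}\eta_1)$ and $\ell_i:=\lceil\chi_+n_i/e_i\rceil$.
>
> **For** $i=0,\dots,i_1$: reserve $n_i$ frames of length $\ell_i$. Run $\mathrm{Test}(g,p_i)$ on fresh rewards, with one pull per frame at a uniformly random position. If it rejects, stay idle through all remaining levels and reject.
>
> **Output:** the arm returned at level $i_1$.

**Lemma 8.** *Let $g\le1$, $\delta'\le1/e$ and $\eta_1\le\chi_+$. The cascade has the following properties.*

1. *It outputs a wrong arm with probability at most $\delta'$.*
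2. *If $\Delta\ge g$, it rejects with probability at most $1/64$. If $K=2$, it rejects with probability at most $3e^{-\Delta^2/g^2}$ for every $\Delta$.*
3. *Its total charge is always at most $\eta_1$. If $\Delta<g/4$, its expected total charge is at most $\eta_0$.*
4. *Its duration is deterministic and at most $C\chi_+K^2g^{-4}\big(\eta_0^{-1}+\eta_1^{-1}\log^2\frac1{\delta'}\big)$.*

*Proof.* Part 1 holds because $p_{i_1}\le\delta'$. Part 2 follows from $\sum_ip_i^x\le2e^{-5x}$ for $x\ge1$; its second bound is trivial when $\Delta<g$.

Level $i$ has charge at most $e_i$, and $\sum_ie_i\le\eta_1$. If $\Delta<g/4$, level $i\ge1$ is run with probability at most $p_{i-1}$. The expected charge is then at most $\frac{\eta_0}2(1+\sum_{i\ge1}8^ip_{i-1})\le\eta_0$.

Finally, the duration is at most
$$\sum_i\frac{2\chi_+n_i^2}{e_i}\le C\chi_+K^2g^{-4}\sum_{i\le i_1}\Big(\frac{2^{-i}}{\eta_0}+\frac{2^{i+i_1}}{\eta_1}\Big),$$
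and $2^{i_1}\le\log\frac1{\delta'}$. ∎

We now specify the policy. We may assume $\sum_jw_j=1$. Let $\tilde w_j\triangleq\frac13\sum_kw_k2^{-|j-k|}>0$. Then $\tilde w_j\ge w_j/3$, $\sum_j\tilde w_j\le1$, and $\frac12\le\tilde w_{j+1}/\tilde w_j\le2$. In round $j=0,1,\ldots$, Alice runs
$$\mathrm{Cascade}\big(2^{-j},\ \delta\tilde w_j,\ \eta\tilde w_j/2,\ \eta/8\big),$$
and she stops at the first output.

### A. Confidence Analysis

The error probability is at most $\sum_j\delta\tilde w_j\le\delta$. Let $j^*$ be the least $j\ge0$ with $2^{-j}\le\Delta$. Round $k\ge j^*$ is entered with probability at most $64^{-(k-j^*)}$, so the policy stops almost surely.

### B. Divergence Analysis

Rounds $j\le j^*-3$ have $\Delta<2^{-j}/4$, so together they cost at most $\eta/2$. The expected number of other rounds entered is at most $2+64/63<4$, and each has charge at most $\eta/8$. Hence $D_\nu\le\eta$.

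### C. Stopping Time Analysis

Since $\log^2x\le x$ for $x\ge1$, round $j$ lasts at most
$$d_j\triangleq C\chi_+K^216^j(L^2+1/\tilde w_j)/\eta .$$
We have $8\le d_{j+1}/d_j\le32$. If $\Delta\ge2^{-j}$, it follows that
$$\mathbb E_\nu[\tau]\le\sum_{k\le j}d_k+\sum_{k>j}64^{-(k-j)}d_k\le3d_j .\qquad∎$$

## V. Proof of Theorem 3

For $x\in\mathbb R_+^K$ with $\sum_ax(a)\le1$, let $q_x\triangleq q_0\,(1+\sum_ax(a)\zeta_a)$. Under a bandit $\nu$, let $x_t(a)\triangleq\mathbb P_\nu(A_t=a)$ and $\alpha_t\triangleq\sum_{a\ge1}x_t(a)$, so that $Z_t\sim q_{x_t}$.

**Lemma 9.** *A $\delta$-correct policy has $\mathbb P_\nu(\tau<\infty)\le2\delta$ for every tied $\nu$. An $\eta$-covert policy satisfies, for every $\nu$, tied or not,*
$$\frac{\chi_-}2\sum_t\alpha_t^2\le\sum_tD(q_{x_t}\|q_0)\le\eta. \tag{2}$$

*Proof.* For fixed $n$, the law of the first $n$ steps is continuous in the means, in total variation. If $a$ is a best arm of a tied $\nu$, raising it slightly shows that $\mathbb P_\nu(\tau\le n,\psi\ne a)\le\delta$. Applying this to two best arms proves the first claim.

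By lower semicontinuity of $D$, (1) extends to tied bandits. The divergence from a product measure is at least the sum of the marginal divergences, which gives the right inequality in (2). Pinsker's inequality for the event $\{|Z|>1\}$ gives the left one. ∎

We also use the divergence decomposition [18, Lemma 15.1]: the divergence between the laws of Alice's first $t$ steps under $\nu$ and $\nu'$ is $\sum_a\mathbb E_\nu[N_a(t)](\mu_a-\mu'_a)^2/2$.

Let $T_j\triangleq\max_a\mathbb E_{\nu^{j,a}}[\tau]$ and $t_j\triangleq\lfloor4T_j\rfloor$. Indices with $T_j=\infty$ need no argument. Let $\bar\nu$ have all effective means equal to $1$. The event $\{\tau>t_j\}$ has probability at least $3/4$ under $\bar\nu$ and at most $1/4$ under each $\nu^{j,a}$. Pinsker's inequality therefore gives $\mathbb E_{\bar\nu}[N_a(t_j)]\ge4^j$ for every $a$.

Let $y(t)$ be the linear interpolation of $\mathbb E_{\bar\nu}[N(t)]$. For $j\ge-1$, let $u_j$ be the first time that $y$ reaches $K4^j$. For $j\ge0$ we have $u_j\le4T_j$, so the Cauchy–Schwarz inequality gives
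$$\int_{u_{j-1}}^{u_j}y'(t)^2dt\ge\frac{(\frac34K4^j)^2}{4T_j}.$$
These intervals do not overlap, and $\int y'^2=\sum_t\alpha_t^2$. By (2),
$$\sum_{j\ge0}\frac{K^216^j}{T_j}\le\frac{15\eta}{\chi_-}. \tag{3}$$

Next, consider the event $\{\tau\le t_j,\psi=1\}$. It has probability at least $5/8$ under $\nu^{j,1}$, and at most $\delta$ once any arm $a\ne1$ is raised by $2\cdot2^{-j}$. By data processing,
$$2\cdot4^{-j}\,\mathbb E_{\nu^{j,1}}[N_a(t_j)]\ge\tfrac58L-\log2\ge L/4 .$$
Thus $\mathbb E_{\nu^{j,1}}[N(t_j)]\ge K4^jL/16$. By (2) and Cauchy–Schwarz, the square of this expectation is at most $2\eta t_j/\chi_-$. Hence
$$T_j\ge\frac{\chi_-K^216^jL^2}{2048\,\eta}. \tag{4}$$
Set $w_j\triangleq\chi_-K^216^j/(15\eta T_j)$. The theorem follows from (3) and (4). ∎

## VI. Proof of Theorem 5

Fix $\rho\in(0,1)$. For each $j$ with $\mathbb E_{\nu^j}[\tau]<\infty$, let
$$t_j\triangleq\lceil\mathbb E_{\nu^j}[\tau]/\rho\rceil,\qquad E_j\triangleq\{\tau>t_j,\ N(t_j)\le\rho^24^j\}.$$
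Markov's inequality gives $\mathbb P_{\nu^j}(E_j)\le\rho$. The event $E_j$ depends on the raised arm only through its first $\lfloor\rho^24^j\rfloor$ rewards. By Pinsker's inequality, $\mathbb P_\nu(E_j)\le2\rho$.

For a finite set $\mathcal J$ of such indices, define
$$W\triangleq\sum_{j\in\mathcal J}\frac{16^j}{t_j},\qquad b_t\triangleq\sum_{j\in\mathcal J}\frac{4^j}{t_j}\mathbf 1(t\le t_j),\qquad S\triangleq\sum_tb_t(Z_t^2-1).$$
By hypothesis, $W$ can be made arbitrarily large. Moreover,
$$\sum_tb_t^2=\sum_{i,j\in\mathcal J}\frac{4^{i+j}}{\max(t_i,t_j)}\le\sum_{j\in\mathcal J}\frac{16^j}{t_j}\Big(1+2\sum_{i<j}4^{i-j}\Big)\le\frac53W .$$
Hence, given any sequence of actions, $S$ has variance $O(W)$, with a constant depending only on $q$.

If Alice is idle, $S$ has mean zero. Let $m\triangleq\min_{a\ge1}|m_a|$. On $\{\tau=\infty\}$, the mean of $S$ given the actions is at least
$$m^2\sum_{j\in\mathcal J}\frac{4^j}{t_j}N(t_j)\ge m^2\rho^2\Big(W-\sum_{j\in\mathcal J}\frac{16^j}{t_j}\mathbf 1_{E_j}\Big).$$
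By Markov's inequality and Lemma 9, this conditional mean is at least $m^2\rho^2W/2$ with $\mathbb P_\nu$-probability at least $1-2\delta-4\rho$.

Let Willie raise an alarm when $S>m^2\rho^2W/4$. By Chebyshev's inequality, as $W\to\infty$ the false alarm probability vanishes, and the detection probability under $\nu$ is at least $1-2\delta-4\rho-o(1)$. For fixed $\mathcal J$ the test uses finitely many observations, so its detection probability under $\nu^j$ converges to that under $\nu$. Letting $\rho\to0$ completes the proof. ∎

## VII. Proof of Theorem 6

For $s>0$, let $\sigma^{(s)}$ be $s$ times the rule $\sigma$ applied to the path $t\mapsto B_{st}/\sqrt s$. Then
$$\mathsf E_0[\sigma^{(s)}]=s\,\mathsf E_0[\sigma],\qquad \mathsf P_\theta(\sigma^{(s)}<\infty)=\mathsf P_{\theta\sqrt s}(\sigma<\infty),\qquad F(\sigma^{(s)})=F(\sigma)/s^2 .$$
Consequently, every stopping time satisfies
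$$F(\sigma)\ge\kappa/(\mathsf E_0[\sigma])^2. \tag{5}$$
By Jensen's inequality, (5) also holds for *randomized* stopping times, which may depend on an independent seed. The next three lemmas are proved in Appendix A.

**Lemma 10.** *We have $4\le\kappa<12$.*

**Lemma 11.** *For every $\xi>0$, there are $\delta_0,y_0>0$ with the following property. Let $V$ be a bounded randomized stopping time. Let $E$ be an event determined by the seed and the path up to $V$, with $\mathsf P_0(E^c)\le\delta_0$. Then, for all $y\ge\max(y_0,\mathsf E_0[V])$,*
$$\int_{-1}^1|\theta|^3\,\mathsf P_\theta(E)\,d\theta\ge\frac{\kappa-\xi}{y^2}.$$

**Lemma 12.** *For $\xi\in(0,1)$ and $r=1+\xi$, there is a stopping time $\sigma$ with $\mathsf E_0[\sigma]=1$, $F(\sigma)\le\kappa+\xi$ and $\mathsf E_0[(\sigma^{(r)}-\sigma)^+]\le\xi+\xi^2$.*

We also need two divergence estimates, proved in Appendix B. Fix a pair $n=(n_1,n_2)$ of positive integers. In an *active frame* of length $\ell$, Alice pulls each arm $a$ exactly $n_a$ times, at uniformly random distinct positions, and is otherwise idle. Let $Q_\ell$ be the law of Willie's observations in such a frame.

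**Lemma 13.** *(i) As $x\to0$ in $\mathbb R_+^2$, $D(q_x\|q_0)=(1+o(1))\,x^\top Gx/2$.*

*(ii) As $\ell\to\infty$, uniformly in $p\in[0,1]$,*
$$D\big(pQ_\ell+(1-p)q_0^{\otimes\ell}\,\big\|\,q_0^{\otimes\ell}\big)\le(1+o(1))\,p^2\,\frac{n^\top Gn}{2\ell}.$$

Finally, let $h(x)\triangleq x_1x_2/(x_1+x_2)$. By homogeneity, $c_q=\inf_{x_1,x_2>0}x^\top Gx/h(x)^2$.

### A. Lower Bound

We have $h(x)=\min_{u\in[0,1]}\{u^2x_1+(1-u)^2x_2\}$. The expression in braces is linear in $x$ and convex in $u$. The minimax theorem on the compact convex set $\{x\ge0:x^\top Gx\le1\}$ therefore gives a $u\in[0,1]$ such that
$$\big(u^2x_1+(1-u)^2x_2\big)^2\le x^\top Gx/c_q\quad\text{for all }x\ge0. \tag{6}$$
Let $\nu^\theta$ have means $1+u\theta$ and $1-(1-u)\theta$, so that its gap is $|\theta|$.

Fix a policy in $\Lambda(\delta,\eta)$. We simulate it under $\nu^\theta$ from $B$ under $\mathsf P_\theta$, without using $\theta$.

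- For a pull of arm 1, read the next increment $Y$ of $B$ over a time $u^2$, and return $1+Y/u$.
- For a pull of arm 2, read the next increment $Y$ over a time $(1-u)^2$, and return $1-Y/(1-u)$.
- Draw Alice's private randomness from the seed, as well as the rewards of any arm whose mean does not depend on $\theta$.

After $t$ steps, $B$ has been read up to the bounded randomized stopping time $V_t\triangleq u^2N_1(t)+(1-u)^2N_2(t)$. The event $\{\tau>t\}$ is determined by then, and $\mathsf P_0(\tau\le t)\le2\delta$ by Lemma 9.

Fix $\xi\in(0,1)$, and define $x_t,\alpha_t$ under the tied bandit $\nu^0$. By Lemma 13(i), there is $\bar\alpha>0$ such that $x_t^\top Gx_t\le2(1+\xi)D(q_{x_t}\|q_0)$ whenever $\alpha_t\le\bar\alpha$. Put
$$v_t\triangleq\big(u^2x_t(1)+(1-u)^2x_t(2)\big)\mathbf 1(\alpha_t\le\bar\alpha).$$
By (2) and (6), $\sum_tv_t^2\le2(1+\xi)\eta/c_q$. Also by (2), at most $2\eta/(\chi_-\bar\alpha^2)$ times have $\alpha_t>\bar\alpha$. Hence
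$$y_t\triangleq y_0+\frac{2\eta}{\chi_-\bar\alpha^2}+\sum_{i\le t}v_i\ \ge\ \max(y_0,\mathsf E_0[V_t]).$$

Hardy's inequality [19, Theorem 326] states that $\sum_t(\frac1t\sum_{i\le t}v_i)^2\le4\sum_tv_t^2$. Together with the triangle inequality in $\ell^2$, it gives an integer $t_0$, depending only on $\xi,q,\eta$, such that
$$\sum_{t\ge t_0}\frac{y_t^2}{t^2}\le\frac{8(1+2\xi)\eta}{c_q}. \tag{7}$$

Suppose that $\Delta^4\mathbb E_\nu[\tau]\le R$ whenever $\epsilon\le\Delta\le1$, and that $2\delta\le\delta_0$. Lemma 11 gives
$$2\Gamma R\ge\int_{\epsilon\le|\theta|\le1}|\theta|^3\sum_t\mathsf P_\theta(\tau>t)\,d\theta\ge\sum_{t_0\le t\le\epsilon^{-4}}\Big(\frac{\kappa-\xi}{y_t^2}-\frac{\epsilon^4}2\Big).$$
By Cauchy–Schwarz, $(\sum1/t)^2\le(\sum y_t^{-2})(\sum y_t^2/t^2)$. Using (7), we obtain for small $\epsilon$
$$2\Gamma R\ge\frac{(\kappa-\xi)\,c_q\,(4\Gamma-\log t_0)^2}{8(1+2\xi)\eta}-\frac12 .$$
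Since $\xi$ is arbitrary, $R(\epsilon,\delta)\ge(1-o(1))\kappa c_q\Gamma/\eta$.

### B. Construction of the Policy

Fix a small $\xi>0$. Below, $O(\xi)$ hides only universal constants. Other Landau symbols refer to the limit in the theorem with $\xi,q,\eta$ fixed, and are uniform in $\nu$ and in the epoch.

Take $r$ and $\sigma$ from Lemma 12. Choose $n$ with $n^\top Gn\le(1+\xi)c_qh^2$, where $h\triangleq h(n)$. Let $b$ be a large constant depending only on $\xi,q,\eta$, to be specified in Section VII-C. Define
$$U\triangleq(\sigma^{(r)}\wedge Mr-\sigma\wedge M)^+,$$
where $M\ge b/(\eta\xi^2)$ is large enough that $\mathsf E_0[U]\le\xi+2\xi^2$. Such an $M$ exists by dominated convergence.

Let $\mathcal F_t$ be generated by $B$ up to time $t$. There are an integer $J\ge1$ and $z_0\in(0,\xi/4)$ such that, for all $|z|\le z_0$,
$$\mathsf E_z\Big[\big(\mathsf E_z[U\mid\mathcal F_{Mr^{1-J}}]\big)^2\Big]\le(\xi+3\xi^2)^2,\qquad\mathsf P_z(\sigma>M)\le\frac2M. \tag{8}$$
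Indeed, at $z=0$ the first expectation tends to $(\mathsf E_0[U])^2$ as $J\to\infty$, by backward martingale convergence and Blumenthal's zero-one law. Also $\mathsf P_0(\sigma>M)\le1/M$. Both quantities are continuous at $z=0$, because $\mathsf P_z\to\mathsf P_0$ in total variation on $\mathcal F_{Mr}$. To see this for the first, write it as $\mathsf E_z[U^2]-\min_Y\mathsf E_z[(U-Y)^2]$, where $Y$ ranges over $\mathcal F_{Mr^{1-J}}$-measurable variables with values in $[0,Mr]$.

Let $\beta\triangleq\Gamma^{-1}\log^2(\Gamma^2/\delta)$, so that $\beta\to0$ and $\beta\ge1/\Gamma$. Alice draws a uniform sign and a uniform $\omega\in[0,1]$. Let $\theta=\pm(\mu_1-\mu_2)$, according to the sign, and set
$$s_k\triangleq\beta^{-1/8}r^{k+\omega},\qquad\sigma_k\triangleq\sigma^{(s_k)},\qquad\bar f_k\triangleq\lceil Ms_k/h\rceil,\qquad0\le k\le k^*\triangleq\lceil2\Gamma/\log r\rceil .$$

In an active frame, $h$ times the signed difference of the two empirical means has law $\mathcal N(\theta h,h)$. Alice joins these increments with private Brownian bridges. Thus $f$ active frames reveal, on $[0,fh]$, a Brownian motion $B$ with drift $\theta$. We regard the whole path as drawn in advance.

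The policy has epochs $k=0,\dots,k^*$. Each consists of a search window followed by a verification window.

*Search.* In epoch 0, Alice uses $\bar f_0$ active frames of length $\lceil\sqrt\Gamma\rceil$. For $k\ge1$, let
$$d_k\triangleq\frac{c_q\Gamma}{2\eta}(s_k^2-s_{k-1}^2),\qquad S_k\triangleq\lceil\bar f_k/\xi\rceil .$$
The window has $S_k+\bar f_k$ frames, each of length $\lceil d_k/(S_k+\bar f_k)\rceil$. Alice picks a starting frame uniformly among the first $S_k$. From there she uses consecutive active frames until she knows $B$ up to time $\sigma_k\wedge Ms_k$. All other frames are idle. The number $f_k$ of active frames needed satisfies $f_k\le\bar f_k$ and
$$f_k\le1+U_k/h,\qquad U_k\triangleq(\sigma_k\wedge Ms_k-\sigma_{k-1}\wedge Ms_{k-1})^+. \tag{9}$$

*Verification.* If $\sigma_k>Ms_k$, Alice runs, on fresh rewards,
$$\mathrm{Cascade}\big(\xi/\sqrt{s_k},\ \delta/\Gamma^2,\ \eta_0,\ \sqrt\beta\big),$$
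where $\eta_0=\sqrt\beta$ for $k=0$ and $\eta_0=b/\Gamma$ for $k\ge1$. She stops if it outputs an arm. If $\sigma_k\le Ms_k$, she stays idle for the same duration.

*Fallback.* If she has not stopped after epoch $k^*$, Alice runs the policy of Theorem 2 with confidence $\delta/2$, budget $\min(\xi\eta,1)$, and all weight on $j=\lceil\log_2\frac1\epsilon\rceil$.

### C. Confidence and Stopping Time Analysis

The policy stops almost surely when $\Delta>0$. Its error probability is at most $(k^*+1)\delta/\Gamma^2+\delta/2$, which is at most $\delta$ for large $\Gamma$.

By Lemma 8, epoch 0 lasts $O(s_0\sqrt\Gamma+s_0^2\sqrt\beta\,\Gamma)=o(\Gamma)$. For $k\ge1$, the verification window lasts at most $C\chi_+\xi^{-4}s_k^2\,\Gamma\,(1/b+\sqrt\beta)$. We choose $b$ so that this is eventually at most $\xi d_k$; the choice does not involve $M$. The search window lasts $(1+o(1))d_k$, so epoch $k$ eventually lasts at most $(1+2\xi)d_k$. For $\Delta\ge\epsilon$, the fallback has expected duration $O(L^2\epsilon^{-4})=o(\Gamma)\,s_{k^*}^2$.

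Given $\omega$ and the sign, Lemma 8 shows that Alice continues beyond epoch $k$ with probability at most $\pi(\theta\sqrt{s_k})$, where
$$\pi(z)\triangleq\mathsf P_z(\sigma<\infty)+3e^{-z^2/\xi^2}.$$
Averaging over $\omega$ and the sign gives
$$\mathbb E\sum_{k}s_k^2\,\pi(\theta\sqrt{s_k})\le\frac1{\log r}\int_0^\infty s\,\frac{\pi(\Delta\sqrt s)+\pi(-\Delta\sqrt s)}2\,ds=\frac{F(\sigma)+3\xi^4}{\Delta^4\log r}. \tag{10}$$
Now $s_k^2-s_{k-1}^2=(r^2-1)s_{k-1}^2$ and $(r^2-1)/\log r=2+O(\xi)$. Hence, for $\epsilon\le\Delta\le1$,
$$\Delta^4\,\mathbb E_\nu[\tau]\le(1+O(\xi))\,\frac{\kappa c_q\Gamma}\eta+o(\Gamma). \tag{11}$$

### D. Divergence Analysis

Let $\Delta>0$ be arbitrary. We reveal $\omega$ and the sign to Willie, so that all frame boundaries are deterministic.

We start with a crude bound. Even if Willie is told which frames are active, Lemma 13(ii) bounds the divergence of a search window by $O(s_k^2/d_k)=O(1/\Gamma)$ for $k\ge1$, and by $O(s_0/\sqrt\Gamma)$ for $k=0$. A verification window has charge at most $\sqrt\beta$. Thus, *given everything except the positions of the pulls and Willie's noise, each epoch has divergence $o(1)$.*

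Call epoch $k$ *quiet* if $k>J$ and $\Delta\sqrt{s_k}\le z_0$. A non-quiet epoch $k>J$ has $\Delta^4s_{k-1}^2>z_0^4/r^2$. By (10), the expected number of non-quiet epochs entered is therefore $O(1)$, and their total cost is $o(1)$.

In a quiet epoch, the cascade is run with probability at most $2/M$, by (8). Since $\Delta<\xi/(4\sqrt{s_k})$, its expected charge is then at most $b/\Gamma$. All quiet verification windows together cost at most $2k^*b/(M\Gamma)=O(\xi)\eta$. The fallback costs at most $\xi\eta$.

It remains to bound the quiet search windows. Fix a frame in the search window of a quiet epoch $k$, and let $E$ be the event that it is active. Let $\mathcal G$ be generated by $B$ on $[0,Ms_{k-J}]$, together with the actions, verification rewards and Willie's observations in epochs up to $k-J$. Let $Z'$ be Willie's later observations preceding the frame. Put
$$\tilde p\triangleq\mathbb P(E\mid\mathcal G),\qquad p\triangleq\mathbb P(E\mid\mathcal G,Z').$$
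Given $(\mathcal G,Z')$, the frame has law $pQ_\ell+(1-p)q_0^{\otimes\ell}$, where $\ell$ is its length.

The starting frame is independent of $B$ and $\mathcal G$, so (9) gives
$$\tilde p\le\frac{1+\mathbb E[U_k\mid\mathcal G]/h}{S_k}.$$
The variable $U_k/s_{k-1}$ is $U$ evaluated on the path rescaled by $s_{k-1}$, which has drift $\theta\sqrt{s_{k-1}}$. Conditioning on $\mathcal G$ reveals this rescaled path exactly up to time $Mr^{1-J}$. Since $S_k\to\infty$ and $s_{k-1}/S_k$ is bounded, (8) gives
$$\mathbb E[\tilde p^2]\le\Big(\frac{s_{k-1}(\xi+3\xi^2)}{hS_k}\Big)^2+o(1). \tag{12}$$

The observations $Z'$ span at most $J$ epochs. Mutual information is at most the expected conditional divergence from any fixed law, so the crude bound gives $I(\mathbf 1_E;Z'\mid\mathcal G)=o(1)$. By Pinsker's inequality,
$$\mathbb E[p^2]-\mathbb E[\tilde p^2]=\mathbb E[(p-\tilde p)^2]\le\tfrac12I(\mathbf 1_E;Z'\mid\mathcal G)=o(1).$$
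Hence (12) also holds for $p$. Its main term is bounded away from zero, so the additive error may be written as a factor $1+o(1)$.

We now sum Lemma 13(ii) over the frames of the window, using $S_k+\bar f_k\le(1+\xi)S_k$ and $d_k\ge c_q\Gamma\xi s_{k-1}^2/\eta$. For large $\Gamma$, the window costs at most
$$(1+o(1))\,\frac{(S_k+\bar f_k)^2\,n^\top Gn}{2d_k}\Big(\frac{s_{k-1}(\xi+3\xi^2)}{hS_k}\Big)^2\le(1+O(\xi))\,\frac{\eta\,\xi}{2\Gamma}.$$
There are at most $k^*=(1+O(\xi))\,2\Gamma/\xi$ such windows. Altogether, $D_\nu\le(1+C\xi)\eta$ for all $\nu$, once $\Gamma$ is large and $\beta$ is small.

Applying the construction with $\eta/(1+C\xi)$ in place of $\eta$ gives a policy in $\Lambda(\delta,\eta)$ that still satisfies (11). Letting $\xi\to0$ completes the proof. ∎

## Appendix A: Proofs of Lemmas 10–12

*Proof of Lemma 10.* If $\mathsf E_0[\sigma]=1$, then $\mathsf E_0[B_\sigma]=0$. Wald's likelihood ratio identity and Jensen's inequality give
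$$\mathsf P_\theta(\sigma<\infty)=\mathsf E_0\big[e^{\theta B_\sigma-\theta^2\sigma/2}\big]\ge e^{-\theta^2/2}.$$
Integrating against $|\theta|^3$ gives $F(\sigma)\ge4$.

For the upper bound, take $\sigma=\inf\{t\ge1:|B_t|\le\frac34t\}$, and let $Y$ be standard normal. The mean hitting time of a Brownian motion with drift gives
$$\mathsf E_0[\sigma]=1+\tfrac43\,\mathbb E[(|Y|-\tfrac34)^+]<1.35 .$$
By time inversion, $B_t/t-\theta$ is a standard Brownian motion evaluated at $1/t$. The reflection principle then gives $\mathsf P_\theta(\sigma<\infty)\le\mathbb P(\frac34+|Y|\ge|\theta|)$, so that
$$F(\sigma)\le\tfrac12\,\mathbb E[(\tfrac34+|Y|)^4]<6.42 .$$
By scaling, $\kappa\le1.35^2\cdot6.42<12$. ∎

*Proof of Lemma 11.* Fix $\sigma$ with $\mathsf E_0[\sigma]=1$ and $F(\sigma)\le12$. Let $\rho\in(0,1)$ and $\delta_0=\rho^2$. On $E$, put $V'=V$. On $E^c$, let $V'$ be $V$ plus the rule $\sigma^{(y/\rho)}$ applied to the increments of $B$ after $V$. Let $V''=V'\vee\sigma^{(\rho y)}$. By the strong Markov property, $\mathsf E_0[V'']\le(1+2\rho)y$.

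We bound $\mathsf P_\theta(V''<\infty)$ using $V'$ when $|\theta|\le1$, and using $\sigma^{(\rho y)}$ when $|\theta|>1$. With (5), this gives
$$\frac{\kappa}{(1+2\rho)^2y^2}\le\int_{-1}^1|\theta|^3\mathsf P_\theta(E)\,d\theta+\frac{12\rho^2}{y^2}+\frac1{\rho^2y^2}\int_{|z|>\sqrt{\rho y}}|z|^3\mathsf P_z(\sigma<\infty)\,dz .$$
The last integral tends to zero as $y\to\infty$. It suffices to choose $\rho$ small and then $y_0$ large. ∎

*Proof of Lemma 12.* Let $\mathcal L_s(\sigma)\triangleq F(\sigma)+2\kappa s^{-3}\mathsf E_0[\sigma]$. By (5) and the arithmetic-geometric mean inequality, $\mathcal L_s\ge3\kappa/s^2$ for every stopping time.

Take $\sigma$ with $\mathsf E_0[\sigma]=1$ and $F(\sigma)\le\kappa+\rho$, and let $\sigma'=\sigma^{(r)}$. Then $\mathcal L_1(\sigma)\le3\kappa+\rho$ and $\mathcal L_r(\sigma')\le(3\kappa+\rho)/r^2$. By inclusion-exclusion, $F(\sigma\wedge\sigma')+F(\sigma\vee\sigma')=F(\sigma)+F(\sigma')$. Therefore
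$$\mathcal L_1(\sigma\wedge\sigma')+\mathcal L_r(\sigma\vee\sigma')=\mathcal L_1(\sigma)+\mathcal L_r(\sigma')-2\kappa(1-r^{-3})\,\mathsf E_0[(\sigma-\sigma')^+].$$
The left side is at least $3\kappa(1+r^{-2})$, so $\mathsf E_0[(\sigma-\sigma')^+]\le\rho/(\kappa(1-r^{-3}))$. Since $\mathsf E_0[(\sigma'-\sigma)^+]=\xi+\mathsf E_0[(\sigma-\sigma')^+]$, any sufficiently small $\rho$ works. ∎

## Appendix B: Proof of Lemma 13

Let $H(y)\triangleq(1+y)\log(1+y)-y$ for $y\ge-1$. A law with likelihood ratio $1+Y$ has divergence $\mathbb E[H(Y)]$, where the expectation is under the idle law. We use three elementary bounds:

- $|H(y)-y^2/2|\le|y|^3$;
- $H(y)\le y^2$;
- $H(y)\le y^2/(2(1-\rho))$ for $|y|\le\rho<1$.

The $\zeta_a$ have moments of all orders, and $x^\top Gx\ge D(q_x\|q_0)\ge\frac{\chi_-}2(x_1+x_2)^2$. Part (i) follows from the first bound.

For (ii), list the pulls of an active frame as $a_1,\dots,a_{n_1+n_2}$. The likelihood ratio of $Q_\ell$ is $1+Y$ with $Y=\sum_{S\ne\emptyset}Y_S$. Here $S$ ranges over sets of pulls, and $Y_S$ is the average of $\prod_{i\in S}\zeta_{a_i}(Z_{t_i})$ over distinct positions $t_i$. Two such products are orthogonal unless they use the same set of positions, so $\mathbb E[Y_S^2]=O(\ell^{-|S|})$.

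The singletons sum to $Y'=\ell^{-1}\sum_t\sum_an_a\zeta_a(Z_t)$. It follows that
$$\mathbb E[Y'^2]=\frac{n^\top Gn}{\ell},\qquad\mathbb E[Y'^4]=O(\ell^{-2}),\qquad\mathbb E[(Y-Y')^2]=O(\ell^{-2}).$$
Take $\rho=\ell^{-1/4}$. Chebyshev's inequality gives $\mathbb P(|Y|>\rho)=O(\ell^{-1/2})$. Using $Y^2\le2Y'^2+2(Y-Y')^2$ and Cauchy–Schwarz, we get $\mathbb E[Y^2\mathbf 1(|Y|>\rho)]=O(\ell^{-5/4})$. Hence
$$\mathbb E[H(pY)]\le p^2\Big(\frac{\mathbb E[Y^2]}{2(1-\rho)}+O(\ell^{-5/4})\Big)=(1+o(1))\,p^2\,\frac{n^\top Gn}{2\ell}.\qquad∎$$
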